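\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\title{How the Jacobian Determinant Makes Invertible Neural Networks Global MAP Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\Ldet}{\mathcal{L}_{\mathrm{det}}}
\newcommand{\Llog}{\mathcal{L}_{\mathrm{logdet}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\textbf{Abstract:}
Can an invertible network that is trained only in the forward direction return the global MAP estimate when the posterior has several modes? Heilenk\"otter showed that a divergence penalty yields the MAP estimator for linear problems with Gaussian noise and a strongly log-concave prior. We remove all three restrictions by changing the loss: we multiply the likelihood of the network output by the Jacobian determinant and average over samples of the prior. A sequence of networks approaches the optimal loss if and only if the inverses converge in probability to the global MAP estimates. For Gaussian noise, we prove a square-root error bound whose constant is optimal and independent of the prior. We also show that the change of loss is necessary. Up to a weight and an irrelevant additive term, ours is the only smooth first-order loss on monotone gradient networks for which the global MAP estimator is always optimal.

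\section*{Introduction}
The maximum-a-posteriori (MAP) estimate is the standard link between Bayesian inverse problems and variational regularization. It is of most interest when the posterior is multimodal, because the posterior mean may then lie between the plausible reconstructions. This is also the case in which it is hardest to obtain. The prior is usually known only through samples, and the optimality condition does not distinguish the highest mode from other critical points.

Heilenk\"otter \cite{H} proposed to learn Bayesian point estimators by fitting an invertible network $\varphi$ to the forward problem, with a penalty on its Jacobian, and inverting it afterwards. For a log-determinant penalty, he derived a necessary condition on the minimizer that resembles Tweedie's formula. For a divergence penalty, he proved that the network learns the operator in the first-order condition of MAP estimation. Its inverse is therefore the MAP estimator if the problem is linear, the noise is Gaussian and the MAP objective is strongly convex. Multimodal posteriors are not covered.

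We show that they can be handled with the same ingredients: samples of the prior, one forward pass and the Jacobian. For a linear operator $A$ and Gaussian noise of level $\delta$, the loss is
\[
 -\,\E_{x\sim p_X}\left(\exp\Bigl(-\frac{\norm{\varphi(x)-Ax}^2}{2\delta^2}\Bigr)\,|\det\D\varphi(x)|\right).
\]
A change of variables turns this expectation into a multiple of the average posterior density at the reconstruction. The loss thus compares the heights of different modes, although it never evaluates the prior density or the inverse network.

\subsubsection*{Paper Structure and Key Contributions}
After fixing the setting, we recall the two theorems of \cite{H} and discuss related work. Section~\ref{sec:theory} contains four theorems. Theorem~\ref{thm:logdet} strengthens the necessary condition for the log-determinant loss to a global condition that is also sufficient. It shows that this loss performs MAP estimation for a reweighted prior. Removing the weight leads to our main result, Theorem~\ref{thm:det}, which gives global MAP estimation without convexity, linearity or Gaussian noise. Theorem~\ref{thm:rate} bounds the reconstruction error by the excess loss, and Theorem~\ref{thm:unique} shows that the loss is essentially unique. We close with a bimodal example in which the divergence penalty discards a mode. As in \cite{H}, the analysis concerns the large-data limit.

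\section{Problem Setting and Assumptions}\label{sec:setting}
We consider the inverse problem
\[
 y^\delta=F(x)+\eta,\qquad x\in X=\R^n,
\]
with a continuous, possibly nonlinear operator $F$. The unknown has a continuous prior density $p_X\ge0$. The noise is independent of $x$ and has a bounded, positive, continuous density $p_H$. By the \emph{linear Gaussian case} we mean that $F=A$ is linear and $\eta\sim\mathcal N(0,\delta^2\Id)$.

A \emph{model} is a $C^2$-diffeomorphism $\varphi:X\to X$, and it reconstructs data $z\in X$ by $\varphi^{-1}(z)$. Requiring the data to lie in $X$ is no restriction for MAP estimation. If there are too few measurements, we append independent Gaussian noise to the data, which leaves the posterior unchanged. If there are too many, we append independent centered Gaussian coordinates to $x$, which only appends zeros to the MAP estimate. Doing both, we can also arrange $n\ge2$.

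The measurement process enters through a positive continuous \emph{kernel} $K$ on $X\times X$ such that the posterior given $z$ is proportional to
\[
 J(x,z):=p_X(x)\,K(x,z).
\]
Any positive continuous likelihood is a kernel, and remains one after multiplication by a positive continuous weight $\omega(z)$. Our two main examples are
\begin{align}
 K(x,z)&=\omega(z)\,p_H(z-F(x)) &&\text{for } z=y^\delta,\label{eq:likelihood}\\
 K(x,z)&=\omega(z)\exp\Bigl(\frac{\ip xz-\frac12\norm{Ax}^2}{\delta^2}\Bigr) &&\text{for } z=A^*y^\delta.\label{eq:normal}
\end{align}
The second describes the linear Gaussian case through the normal equation, as in \cite{H}. We write
\[
 M(z):=\sup_xJ(x,z),\qquad Z:=\int_XM(z)\dd z .
\]
The function $M$ is positive and lower semicontinuous. In Sections~\ref{sec:det} and \ref{sec:rate} we assume that
\begin{equation}\label{eq:A}
 J(\cdot,z)\text{ vanishes at infinity for every }z,\qquad\text{and}\qquad Z<\infty.\tag{A}
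\end{equation}
For \eqref{eq:likelihood} with any integrable $\omega$, this holds for every prior that vanishes at infinity. In the linear Gaussian case, $\omega=1$ is admissible in \eqref{eq:likelihood} if $p_X(x)\le C(1+\norm x)^{-n-1}$. For \eqref{eq:normal}, the weight $\omega(z)=e^{-\norm z^4}$ is admissible if $p_X(x)\le Ce^{-c\norm x^2}$ for some $c>0$, and hence for all strongly log-concave priors.

\section{Preliminaries}
\subsection{Bayesian Point Estimators}
The set of global MAP estimates is
\[
 \MAP(z):=\{x: J(x,z)=M(z)\}.
\]
This set-valued map has a closed graph, and under \eqref{eq:A} its values are nonempty and compact. In the setting of \eqref{eq:normal} with $p_X>0$, it consists of the minimizers of $f-\ip{\cdot}{z}$, where
\begin{equation}\label{eq:f}
 f(x):=\tfrac12\norm{Ax}^2-\delta^2\log p_X(x).
\end{equation}

If $f$ is not convex, the equation $\nabla f(x)=z$ can have further solutions, and one has to pass to the convex envelope $\bar f$. Suppose that $f$ grows superlinearly and that $\bar f$ is differentiable. For $x\in\MAP(z)$, the affine function $f(x)+\ip{z}{\cdot-x}$ lies below $f$. It therefore lies below $\bar f$ and touches it at $x$, so $\nabla\bar f(x)=z$. The solutions of this equation form the subdifferential at $z$ of the convex conjugate $f^*$, which is differentiable almost everywhere. Hence $\nabla\bar f$ is surjective, and
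\begin{equation}\label{eq:envelope}
 (\nabla\bar f)^{-1}(z)=\MAP(z)\ \text{ is a single point for almost every }z.
\end{equation}
In this sense, $\nabla\bar f$ is the forward map that belongs to global MAP estimation.

\subsection{Reconstruction by Invertible Neural Networks}
In the linear Gaussian case, with a positive $C^1$ prior and regularization parameter $\delta$, the two losses of \cite{H} are
\begin{align}
 &\E\bigl(\tfrac12\norm{\varphi(x)-y^\delta}^2-\delta^2\log|\det\D\varphi(x)|\bigr),\label{eq:oldlog}\\
 &\E\bigl(\tfrac12\norm{\varphi(x)-A^*y^\delta}^2-\delta^2\,\nabla\cdot\varphi(x)\bigr).\label{eq:olddiv}
\end{align}
By \cite[Theorem 1]{H}, a minimizer of \eqref{eq:oldlog} satisfies
\begin{equation}\label{eq:oldEL}
 \varphi(x)=Ax-\delta^2\,\nabla(\log\varphi_\#p_X)(\varphi(x)),
\end{equation}
where $\varphi_\#p_X$ is the push-forward density. By \cite[Theorem 2]{H}, the loss \eqref{eq:olddiv} equals $\frac12\norm{\varphi-\nabla f}^2_{L^2(p_X)}$ up to a constant. This gives MAP estimation when $f$ is strongly convex, in particular for strongly log-concave priors \cite[Corollary 1]{H}.

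Without convexity, the MAP estimator jumps between modes and can only be a limit of inverse models. That diffeomorphisms approximate very general maps is known; see Brenier and Gangbo \cite{BG}. We prove the simple version that we need.

\begin{lemma}\label{lem:dense}
 If $n\ge2$, every measurable map $T:X\to X$ is an almost-everywhere limit of smooth diffeomorphisms of $X$.
\end{lemma}
\begin{proof}
 By the Borel--Cantelli lemma, it suffices to find, for each ball and each $\epsilon>0$, a diffeomorphism that is $\epsilon$-close to $T$ on the ball except on a set of measure $\epsilon$. By Lusin's theorem, there are finitely many disjoint closed cubes $Q_i$ and points $x_i$ such that, outside such an exceptional set, each point $z$ of the ball lies in some $Q_i$ and satisfies $\norm{T(z)-x_i}<\epsilon/2$.

 Write points as $(s,u)\in\R\times\R^{n-1}$. Choose $c_i\in Q_i$ with distinct $s$-components, and perturb the $x_i$ slightly so that their $u$-components are distinct. A smooth shear $(s,u)\mapsto(s,u+k_1(s))$ gives each $c_i$ the $u$-component of $x_i$. A second shear $(s,u)\mapsto(s+k_2(u),u)$ then corrects the $s$-components. Their composition $H$ satisfies $H(c_i)=x_i$.

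 Let $\zeta_i$ be smooth cutoffs with disjoint compact supports and $\zeta_i=1$ on $Q_i$. The flow $S_t$ of the field $-\sum_i\zeta_i(z)(z-c_i)$ equals $c_i+e^{-t}(z-c_i)$ on $Q_i$. Thus $H\circ S_t\to x_i$ uniformly on $Q_i$ as $t\to\infty$.
\end{proof}

\section{Related Work}
Our starting point is \cite{H}, which continues the Bayesian analysis of invertible residual networks by Arndt et al.\ \cite{Arndt}. We discuss three further topics: learning MAP estimators from samples, the classification of losses, and optimal transport.

The closest approach for nonconvex priors is proximal matching, due to Fang, Buchanan and Sulam \cite{FBS} and developed further in \cite{SFS,ZWL}. It trains a denoiser with a smoothed $0$--$1$ loss. For Gaussian denoising of a bounded signal, the MAP estimator minimizes the limit of this loss as the bandwidth tends to zero \cite[Theorem 3.2]{FBS}, while training uses a positive bandwidth. The limit is governed by the average posterior density at the estimate. This functional is known as the modal regression risk and is usually approximated by kernel smoothing \cite{FFS}. Our observation is that, for an invertible estimator and a known likelihood, it is exactly an expectation over the prior, so no smoothing is needed. A different route computes MAP estimates from posterior mean denoisers, with guarantees for log-concave priors \cite{Pesme}.

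Heinrich \cite{Heinrich} proved that the mode cannot be elicited by a loss that sees only the estimate and the sample. Our loss avoids this obstruction because it also uses a derivative of the estimator. Unlike the Bregman losses of Burger and Lucka \cite{BL}, it does not contain the prior. The use of derivatives to eliminate an unknown density goes back at least to score matching \cite{Hyv}. Classifying local losses through their Euler--Lagrange equations, as we do in Theorem~\ref{thm:unique}, is a method from the theory of proper scoring rules \cite{PDL,EG}. Our final example uses the monotone projection of a score, which was studied by Feng et al.\ \cite{FKXS}.

The loss \eqref{eq:oldlog} is a transport cost plus an entropy, as in one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. Condition (b) of Theorem~\ref{thm:logdet} is the familiar Kantorovich condition for such problems \cite{San}. We prove it within the class of diffeomorphisms and give it a Bayesian meaning. Estimates that turn a small Fenchel--Young gap into closeness of gradients are used in the stability theory of transport maps \cite{CPP,Ford,WW}. Theorem~\ref{thm:rate} is an estimate of this kind that needs no bound on a support, a density or a Lipschitz constant.

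\section{Theoretical Results}\label{sec:theory}
Both losses studied below are built from the quantity
\[
 \ell_\varphi(x):=K(x,\varphi(x))\,|\det\D\varphi(x)|,
\]
which can be computed from a sample $x$ without knowing the prior. We first determine which estimator results from averaging its logarithm. The answer will suggest how to reach the MAP estimator.

\subsection{Regularization by Log-Jacobian-Determinant}
Consider
\[
 \Llog(\varphi):=-\E_{x\sim p_X}\log\ell_\varphi(x)
\]
on the models for which $\log\ell_\varphi$ is integrable. In the linear Gaussian case with kernel \eqref{eq:likelihood} and $\omega=1$, this is \eqref{eq:oldlog} up to a positive factor and an additive constant.

\begin{theorem}\label{thm:logdet}
 Let $n\ge2$, let $p_X$ be positive and $C^1$, and let $K$ be any kernel. For a model $\varphi$ with finite loss, put $\nu:=\varphi_\#p_X$ and $w:=p_X/\ell_\varphi$. The following are equivalent:
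 \begin{enumerate}
  \item[(a)] $\varphi$ minimizes $\Llog$.
  \item[(b)] For every $x$, the point $\varphi(x)$ is a global maximizer of $z\mapsto K(x,z)/\nu(z)$.
  \item[(c)] For every $z$, the point $\varphi^{-1}(z)$ is a global maximizer of $x\mapsto w(x)K(x,z)$.
 \end{enumerate}
\end{theorem}
\begin{proof}
 Since $w(x)=\nu(\varphi(x))/K(x,\varphi(x))$, the continuous function
 \[
  c(z,z'):=\log\frac{w(\varphi^{-1}(z))\,K(\varphi^{-1}(z),z')}{\nu(z')}
 \]
 vanishes for $z=z'$. Both (b) and (c) say that $c\le0$ everywhere. Every competitor has the form $h\circ\varphi$ with a diffeomorphism $h$. From $|\det\D h(z)|=\nu(z)/(h_\#\nu)(h(z))$ we obtain
 \begin{equation}\label{eq:gain}
  \Llog(\varphi)-\Llog(h\circ\varphi)=\int c(z,h(z))\,\nu(z)\dd z-\mathrm{KL}(h_\#\nu\,\|\,\nu).
 \end{equation}
 Thus $c\le0$ implies (a).

 Conversely, suppose that $c(z_0,z_1)=2b>0$. We improve $\varphi$ by moving a little mass from $z_0$ to $z_1$ through a thin tube. Fix a smooth probability density $\chi$ supported in the open unit ball. We use small parameters $\theta>0$ and $0<a<\rho$, and $C$ denotes constants independent of them. Let $B_i$ be the ball of radius $\rho$ around $z_i$, and put
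 \[
  \chi_i(z):=\chi\Bigl(\frac{z-z_i}{\rho}\Bigr),\qquad \nu_t:=\nu+t\theta(\chi_1-\chi_0),\quad t\in[0,1].
 \]
 For small $\theta$, uniformly in $\rho\le1$, these are positive $C^1$ densities, and
 \[
  \mathrm{KL}(\nu_1\|\nu)\le\int\frac{(\nu_1-\nu)^2}{\nu}\le C\theta^2\rho^n.
 \]

 Choose a smooth family of balls with centers $\gamma(\tau)$ and radii $r(\tau)$, $\tau\in[0,1]$, which first shrinks from $B_0$ to radius $a$, then travels straight to $z_1$, and finally expands to $B_1$. Define
 \[
  V(z):=\theta\rho^n\int_0^1r^{-n}\chi\Bigl(\frac{z-\gamma}{r}\Bigr)\Bigl(\dot\gamma+\frac{\dot r}{r}(z-\gamma)\Bigr)\dd\tau .
 \]
 The divergence of the integrand is $-\partial_\tau[r^{-n}\chi((z-\gamma)/r)]$. Hence $\nabla\cdot V=\theta(\chi_0-\chi_1)=-\partial_t\nu_t$. As in Moser's construction \cite{Moser}, the time-one flow $h$ of the compactly supported $C^1$ field $V/\nu_t$ satisfies $h_\#\nu=\nu_1$.

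 The field $V$ is supported in the union of $B_0$, $B_1$ and a tube of volume at most $Ca^{n-1}$. Near the hyperplane bisecting the segment $[z_0,z_1]$, it is a nonnegative multiple of $z_1-z_0$. The hyperplane is therefore crossed in one direction only, and the mass that crosses it is exactly $\theta\rho^n$.

 Points that start or end in the tube have mass at most $Ca^{n-1}$, and $c(z,h(z))$ is uniformly bounded on them. Every other moving point either goes from $B_0$ to $B_1$, or starts and ends in the same ball. In the first case $c\ge b$ for small $\rho$. In the second case $|c|\le\alpha(\rho)$, where $\alpha(\rho)\to0$ as $\rho\to0$ by continuity. Consequently, \eqref{eq:gain} is at least
 \[
  \rho^n\bigl(b\theta-C\theta^2-C\alpha(\rho)\bigr)-Ca^{n-1}.
 \]
 This is positive if we choose first $\theta$, then $\rho$ and then $a$ small enough. Finally, mollifying $h-\Id$ gives smooth diffeomorphisms that converge to $h$ in $C^1$ and equal the identity outside a fixed compact set. Their losses converge, so (a) fails.
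\end{proof}

Setting the gradient in (b) to zero gives \eqref{eq:oldEL}. That equation alone does not characterize minimizers. For $A=\Id$ and a standard Gaussian prior, it is solved by $\varphi(x)=rx$ for both roots of $r^2-r=\delta^2$, and only the positive root satisfies (b).

Condition (c) says that the log-determinant network is an exact global MAP estimator for the possibly improper prior $p_X/\ell_\varphi$. To correct the prior, each sample should receive the weight $\ell_\varphi$. The derivative of $\log\ell_\varphi$, weighted by $\ell_\varphi$, is the derivative of $\ell_\varphi$. This suggests dropping the logarithm.

\subsection{Regularization by Jacobian Determinant}\label{sec:det}
We define the \emph{determinant loss} and its excess by
\begin{equation}\label{eq:det}
 \Ldet(\varphi):=-\E_{x\sim p_X}\bigl(K(x,\varphi(x))\,|\det\D\varphi(x)|\bigr),\qquad \mathcal E(\varphi):=\Ldet(\varphi)+Z.
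\end{equation}

\begin{theorem}\label{thm:det}
 Let the prior and the kernel satisfy \eqref{eq:A}.
 \begin{enumerate}
  \item[(i)] For every model,
  \begin{equation}\label{eq:excess}
   \mathcal E(\varphi)=\int_X\bigl(M(z)-J(\varphi^{-1}(z),z)\bigr)\dd z\ \ge0 .
  \end{equation}
  The excess is zero if and only if $\varphi^{-1}(z)\in\MAP(z)$ for every $z$.
  \item[(ii)] For a sequence of models, $\mathcal E(\varphi_j)\to0$ if and only if
  \begin{equation}\label{eq:conv}
   \dist\bigl(\varphi_j^{-1}(z),\MAP(z)\bigr)\to0\quad\text{locally in measure.}
  \end{equation}
  \item[(iii)] If $n\ge2$, then $\inf_\varphi\mathcal E(\varphi)=0$. Hence the minimizing sequences of $\Ldet$ are exactly the sequences that satisfy \eqref{eq:conv}.
 \end{enumerate}
\end{theorem}
\begin{proof}
 The substitution $z=\varphi(x)$ gives
 \[
  -\Ldet(\varphi)=\int_XJ(x,\varphi(x))\,|\det\D\varphi(x)|\dd x=\int_XJ(\varphi^{-1}(z),z)\dd z,
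 \]
 which is \eqref{eq:excess}. If the excess is zero, then for each $x$ we have $J(\varphi^{-1}(z),z)\ge J(x,z)$ for almost every $z$, and by continuity for every $z$. The converse is immediate. This proves (i).

 For fixed $z$, the function $J(\cdot,z)$ is continuous, vanishes at infinity and has a positive maximum. Therefore $J(x_j,z)\to M(z)$ if and only if $\dist(x_j,\MAP(z))\to0$. If $\mathcal E(\varphi_j)\to0$, every subsequence has a further subsequence along which the integrand in \eqref{eq:excess} tends to zero almost everywhere. This implies \eqref{eq:conv}. If \eqref{eq:conv} holds, the same subsequence argument and dominated convergence with majorant $M$ give $\mathcal E(\varphi_j)\to0$. This proves (ii).

 For (iii), let $(x_k)$ be dense in $X$, and let $T_N(z)$ be the first maximizer of $J(\cdot,z)$ among $x_1,\dots,x_N$. By monotone convergence, $\int J(T_N(z),z)\dd z\to Z$. By Lemma~\ref{lem:dense} and dominated convergence, each of these integrals is a limit of integrals $\int J(T(z),z)\dd z$ with smooth diffeomorphisms $T$. Taking $\varphi=T^{-1}$ completes the proof.
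\end{proof}

For the kernel \eqref{eq:likelihood}, the data have a positive density $p_Y$, so \eqref{eq:conv} is convergence in probability. With $\omega=1$, the identity \eqref{eq:excess} reads
\[
 \mathcal E(\varphi)=\E_{y^\delta}\Bigl(\max_xp(x|y^\delta)-p\bigl(\varphi^{-1}(y^\delta)\,|\,y^\delta\bigr)\Bigr).
\]
The next statement shows that the new loss agrees with the divergence loss whenever the solution of the latter is an admissible model.

\begin{corollary}
 Consider the kernel \eqref{eq:normal} with a positive $C^1$ prior satisfying \eqref{eq:A}. If the minimizer $\nabla f=A^*A-\delta^2\nabla\log p_X$ of \eqref{eq:olddiv} is a model, then it is the unique minimizer of $\Ldet$.
\end{corollary}
\begin{proof}
 The set $\MAP(z)$ is nonempty and consists of solutions of $\nabla f(x)=z$. It therefore equals $\{(\nabla f)^{-1}(z)\}$, and Theorem~\ref{thm:det}(i) applies.
\end{proof}

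\subsection{Error Bounds and Stability}\label{sec:rate}
We now quantify Theorem~\ref{thm:det}(ii). If two distant modes have almost the same height, choosing the wrong one costs almost nothing, so one might expect to need a separation assumption on the prior. For Gaussian noise, such near-ties are automatically rare.

In this section, $K(x,z)=p_H(z-F(x))$, where $p_H$ is the density of $\mathcal N(0,\delta^2\Id)$ and $F$ may be nonlinear. The function
\[
 \psi(z):=\delta^2\log M(z)+\tfrac12\norm z^2
\]
is finite and is a supremum of affine functions with slopes $F(x)$. For any choice of $x_{\MAP}(z)\in\MAP(z)$, we have $F(x_{\MAP}(z))\in\partial\psi(z)$. Hence the error in units of the noise level,
\[
 \Delta(z):=\frac{F(\varphi^{-1}(z))-F(x_{\MAP}(z))}{\delta},
\]
is independent of this choice almost everywhere. We average it with respect to the probability density $m:=M/Z$, which is the weight that the loss itself gives to the data. It is proportional to $p_Y(z)\max_xp(x|z)$ and is a prior-weighted version of Shtarkov's normalized maximum likelihood \cite{Sht}.

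\begin{theorem}\label{thm:rate}
 Assume \eqref{eq:A}, and let $\varphi$ be a model with relative excess loss $\varepsilon:=\mathcal E(\varphi)/Z$. For every unit vector $e$ and every $R>0$,
 \begin{align}
  \E_{z\sim m}\min\{R,|\ip{\Delta(z)}{e}|\}&\le2\sqrt\varepsilon+R\varepsilon,\label{eq:dir}\\
  \E_{z\sim m}\min\{R,\norm{\Delta(z)}\}&\le\sqrt{2\pi n}\,\sqrt\varepsilon+R\varepsilon.\label{eq:norm}
 \end{align}
 For all $n\ge2$ and $R>0$, the constant $2$ in \eqref{eq:dir} is optimal, and the constant $\sqrt{2\pi n}$ in \eqref{eq:norm} cannot be lowered below $2\sqrt n$.
\end{theorem}
\begin{proof}
 Let $\Gamma(z):=\log\bigl(M(z)/J(\varphi^{-1}(z),z)\bigr)\in[0,\infty]$, so that $\varepsilon=\E_m(1-e^{-\Gamma})$ by \eqref{eq:excess}. For $h\in X$, consider the second difference
 \[
  S_h(z):=\log\frac{M(z+\delta h)}{M(z)}+\log\frac{M(z-\delta h)}{M(z)}+\norm h^2 .
 \]
 From $\log t\le t-1$ and the translation invariance of Lebesgue measure, we get $\E_mS_h\le\norm h^2$. On the other hand, for every $x$,
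 \[
  M(z\pm\delta h)\ge J(x,z\pm\delta h)=J(x,z)\exp\Bigl(\pm\frac{\ip{F(x)-z}{h}}{\delta}-\frac{\norm h^2}{2}\Bigr).
 \]
 Using $x=x_{\MAP}(z)$ for both signs gives $S_h\ge0$. Using $x=\varphi^{-1}(z)$ for one of the signs gives $S_h\ge\pm\ip\Delta h-\Gamma$. Therefore
 \begin{equation}\label{eq:ties}
  \E_m\bigl(|\ip\Delta h|-\Gamma\bigr)_+\le\norm h^2 .
 \end{equation}

 We claim that $\E_m(sa-\Gamma)_+\le cs^2$ for all $s>0$, both for $(a,c)=(|\ip\Delta e|,1)$ and for $(a,c)=(\norm\Delta,\pi n/2)$. The first case is \eqref{eq:ties} with $h=se$. For the second, average \eqref{eq:ties} over $h\sim\mathcal N(0,\frac\pi2s^2\Id)$ and use Jensen's inequality together with $\E_h|\ip\Delta h|=s\norm\Delta$. Since $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, we have pointwise
 \[
  s\min\{R,a\}\le(sa-\Gamma)_++\min\{\Gamma,sR\}\le(sa-\Gamma)_++(1+sR)(1-e^{-\Gamma}).
 \]
 Thus $\E_m\min\{R,a\}\le cs+\varepsilon/s+R\varepsilon$. Minimizing over $s$ proves \eqref{eq:dir} and \eqref{eq:norm}.

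 For the lower bounds, let $F=\Id$, $\delta=1$ and $0<\kappa<\min\{1,R\}$. Write $d$ for the distance to the lattice $\kappa\mathbb Z$, and take $p_X(x)\propto\prod_i\exp(-d(x_i)-\kappa x_i^2/2)$. With $u=z/(1+\kappa)$,
 \[
  -\log J(x,z)=\sum_i\Bigl(d(x_i)+\frac{1+\kappa}{2}\bigl((x_i-u_i)^2+\kappa u_i^2\bigr)\Bigr)+\text{const}.
 \]
 We have $(x_i-u_i)^2\ge d(u_i)^2-2d(u_i)d(x_i)$ and $(1+\kappa)d(u_i)<1$. Hence the MAP estimate rounds each $u_i$ to a nearest lattice point. Under $m$, the $u_i$ are independent with density
 \[
  \varrho(t)\propto\exp\Bigl(-\frac{1+\kappa}2\bigl(d(t)^2+\kappa t^2\bigr)\Bigr).
 \]
 Since $d\le\kappa/2$, comparison with a Gaussian density shows that the Riemann sum $\sigma_\kappa:=\kappa\sum_{k\in\mathbb Z}\varrho(\kappa k+\kappa/2)$ tends to $1$ as $\kappa\to0$.

 Let $l\in\{1,n\}$. Define an estimator $T_s$ that rounds $u_i$ in the wrong direction whenever $i\le l$ and $u_i$ has distance $t\le s$ from a midpoint of the lattice, and rounds correctly otherwise. Each wrong coordinate has error $\kappa$ and contributes $(1+\kappa)\kappa t$ to $\Gamma$. With $T_s$ in place of $\varphi^{-1}$, we obtain as $s\to0$
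 \[
  \varepsilon\sim l(1+\kappa)\sigma_\kappa s^2,\qquad \E_m\min\{R,\norm\Delta\}\sim2l\sigma_\kappa s .
 \]
 The ratio of the error to $\sqrt\varepsilon$ tends to $2\sqrt{l\sigma_\kappa/(1+\kappa)}$, which tends to $2\sqrt l$ as $\kappa\to0$. For $l=1$, the error is parallel to the first coordinate axis. By Lemma~\ref{lem:dense} and dominated convergence, both quantities are approximated arbitrarily well by inverse models.
\end{proof}

For an invertible linear operator $F=A$, these bounds transfer to the true data distribution. Bounding $J$ by $M$ on $\{\norm{z-Ax}\le r\}$ gives, for every measurable set $S$ and every $r>0$,
\[
 \mathbb P(y^\delta\in S)\le\mathbb P(\norm\eta>r)+\frac{Z\operatorname{vol}(B_r)}{|\det A|}\,m(S),
\]
where $B_r$ is a ball of radius $r$.

Invertible architectures are often chosen because they bound the Lipschitz constant of the reconstruction \cite{Behrmann}. Although the MAP estimator may be discontinuous, the cost of such a bound is small uniformly over priors.

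\begin{proposition}\label{prop:stable}
 Assume \eqref{eq:A}, let $F=A$ be linear and invertible, and let $n\ge1$ and $\Lambda>1$. The infimum of $\mathcal E(\varphi)/Z$ over the models for which $A\varphi^{-1}$ is monotone and $\Lambda$-Lipschitz is at most $n/\Lambda$.
\end{proposition}
\begin{proof}
 We use a Moreau--Yosida type regularization. Let $\lambda=1/\Lambda$ and $g=(1-\lambda)\psi^*+\frac\lambda2\norm\cdot^2$. Since $g$ is $\lambda$-strongly convex, $U:=\nabla g^*$ is monotone and $\Lambda$-Lipschitz. For $z\in X$, put $v=Ax_{\MAP}(z)\in\partial\psi(z)$ and $z'=(1-\lambda)z+\lambda v$. Then $z'\in\partial g(v)$, so $U(z')=v$. As $\norm{z'-v}\le\norm{z-v}$, it follows that
 \[
  J(A^{-1}U(z'),z')\ge M(z).
 \]
 Monotonicity of $\partial\psi$ gives $\norm{z_1'-z_2'}\ge(1-\lambda)\norm{z_1-z_2}$. Hence $\{M>t\}$ is the image of a subset of $\{z:J(A^{-1}U(z),z)>t\}$ under a $(1-\lambda)^{-1}$-Lipschitz map. Comparing volumes and integrating over $t$, we get
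 \[
  \int J(A^{-1}U(z),z)\dd z\ge(1-\lambda)^nZ\ge(1-n\lambda)Z.
 \]
 Let $U_\theta$ be the mollification of $U$ at scale $\theta\in(0,1)$. The map $(1-\theta)U_\theta+\theta\,\Id$ is smooth, strongly monotone and $\Lambda$-Lipschitz, so it equals $A\varphi_\theta^{-1}$ for a model $\varphi_\theta$. It converges to $U$ as $\theta\to0$, and dominated convergence proves the claim.
\end{proof}

\subsection{Uniqueness of the Determinant Loss}
In \eqref{eq:det}, the data term and the Jacobian term are multiplied. Could an additive penalty, or some other combination, do the same job? We answer this in the setting of the divergence loss, that is, for the linear Gaussian case with data $z=A^*y^\delta$. Both $A$ and $n\ge1$ are arbitrary.

A \emph{first-order loss} is a functional $\E_{x\sim p_X}L(x,\varphi(x),\D\varphi(x))$ with a smooth integrand $L(x,z,P)$ on $X\times X\times\R^{n\times n}$. The integrand may depend on $A$ and $\delta$, but not on the prior. A loss on noisy pairs, such as \eqref{eq:olddiv}, takes this form after averaging over the noise. We abbreviate $L[g](x):=L(x,\nabla g(x),\nabla^2g(x))$.

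Let $\mathcal G$ be the set of smooth convex functions that agree outside a compact set with a quadratic polynomial whose Hessian is $\succ A^*A$. We call a smooth positive $p_X$ a \emph{test prior} if the function $f$ from \eqref{eq:f} satisfies $\bar f\in\mathcal G$ and $f=\bar f$ outside a compact set. We call $L$ \emph{MAP-proper} if, for every test prior,
\begin{equation}\label{eq:proper}
 \E_{x\sim p_X}\bigl(L[g]-L[\bar f]\bigr)\ge0
\end{equation}
for all smooth $g$ with $\nabla^2g\succ0$ that equal $\bar f$ outside a compact set. In view of \eqref{eq:envelope}, this asks only that none of the models $\nabla g$ has a smaller loss than the forward map of the MAP estimator.

\begin{theorem}\label{thm:unique}
 A first-order loss is MAP-proper if and only if there are smooth functions $a$ and $\omega\ge0$ such that
 \begin{equation}\label{eq:form}
  L(x,z,P)=a(x)-\omega(z)\exp\Bigl(\frac{\ip xz-\frac12\norm{Ax}^2}{\delta^2}\Bigr)\det P
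 \end{equation}
 for all $x$, $z$ and all symmetric positive semidefinite $P$.
\end{theorem}
\begin{proof}
 Suppose that \eqref{eq:form} holds, and define $J$ and $M$ through \eqref{eq:normal}. Let $B$ be a closed ball containing $\supp(g-\bar f)$. By the area formula and \eqref{eq:envelope},
 \[
  \int_BJ(x,\nabla\bar f)\det\nabla^2\bar f\dd x=\int_{\nabla\bar f(B)}M\dd z,\qquad
  \int_BJ(x,\nabla g)\det\nabla^2g\dd x\le\int_{\nabla g(B)}M\dd z .
 \]
 The two gradients agree outside $B$. Since $\nabla g$ is injective and $\nabla\bar f$ is surjective, we have $\nabla g(B)\subset\nabla\bar f(B)$, and \eqref{eq:proper} follows.

 Now let $L$ be MAP-proper. Put $N:=e^{\norm{Ax}^2/(2\delta^2)}L$, so that $p_XL=e^{-f/\delta^2}N$. Additive constants in $f$ play no role, so we do not normalize priors. We begin with two observations.

 First, \eqref{eq:proper} extends to competitors with $\nabla^2g\succeq0$. To see this, add to $g$ a small multiple of a function in $C_c^\infty$ that equals $\norm x^2$ on a large ball, and let the multiple tend to zero. Hence, if $(g_t)$ is a smooth family of convex functions for $t$ near $0$, with $g_0=\bar f$ and $g_t=\bar f$ outside a fixed compact set, then
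 \begin{equation}\label{eq:stat}
  \int e^{-f/\delta^2}\,\partial_t|_{t=0}N[g_t]\dd x=0 .
 \end{equation}

 Second, every triple $(x_0,z_0,P_0)$ with $P_0\succeq0$ equals $(x_0,\nabla g(x_0),\nabla^2g(x_0))$ for some $g\in\mathcal G$. Take a smooth convex $\vartheta:\R\to\R$ that vanishes on $(-\infty,1]$ and is affine with slope larger than $\norm A^2$ on $[2,\infty)$, and set
 \begin{equation}\label{eq:jet}
  g(x)=\ip{z_0}{x}+\tfrac12\ip{x-x_0}{P_0(x-x_0)}+\vartheta(\norm{x-x_0}^2).
 \end{equation}
 The choice $f=g$ defines a test prior with $\bar f=g$.

 \emph{Step 1: $N$ is affine along symmetric rank-one directions.}
 Let $P_0\succ0$ and $f=g$. Applying \eqref{eq:stat} to $g_t=g+th$ for all $h\in C_c^\infty$ gives
 \[
  \sum_{i,j}\partial_i\partial_j\bigl(e^{-g/\delta^2}N_{P_{ij}}[g]\bigr)-\sum_i\partial_i\bigl(e^{-g/\delta^2}N_{z_i}[g]\bigr)=0 .
 \]
 This holds for every $g\in\mathcal G$ with positive definite Hessian. Fourth derivatives of $g$ enter only through $e^{-g/\delta^2}\sum N_{P_{ij}P_{kl}}[g]\,\partial_{ijkl}g$. Add to $g$ a small multiple of a function in $C_c^\infty$ that equals $\ip{\xi}{x-x_0}^4$ near $x_0$. This leaves the derivatives up to order three at $x_0$ unchanged, so subtracting the two equations gives
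 \[
  \sum N_{P_{ij}P_{kl}}(x_0,z_0,P_0)\,\xi_i\xi_j\xi_k\xi_l=0.
 \]
 Thus $t\mapsto N(x,z,P+t\xi\xi^T)$ is affine as long as the matrix is positive definite.

 \emph{Step 2: on matrices of rank $n-1$, $N$ depends only on $x$.}
 This is the step that uses nonconvex $f$. Let $P_0\succeq0$ have rank $n-1$, let $g$ be as in \eqref{eq:jet}, and let $\rho\ge0$ be smooth with compact support in the open unit ball around $x_0$. Every point of this ball lies on a chord parallel to $\ker P_0$. The function $g$ is affine on the chord, and $\rho$ vanishes at its endpoints. Hence $f=g+\rho$ has convex envelope $g$ and defines a test prior.

 For $v\in X$ and $W\in\R^{n\times n}$, let
 \[
  \tilde g_t(x)=g\bigl(x_0+(\Id+tW)(x-x_0)\bigr)+t\ip vx,\qquad g_t=g+\zeta\,(\tilde g_t-g),
 \]
 where $\zeta\in C_c^\infty$ equals $1$ on the ball of radius $2$ around $x_0$. On that ball, $g_t=\tilde g_t$ is convex. Outside it, $\nabla^2g$ is a constant positive definite matrix. So $g_t$ is convex for small $|t|$. Subtracting \eqref{eq:stat} for $f=g+\rho$ from \eqref{eq:stat} for $f=g$ gives
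 \[
  \int e^{-g/\delta^2}\bigl(1-e^{-\rho/\delta^2}\bigr)\,\partial_t|_{t=0}N[g_t]\dd x=0 .
 \]
 Shrinking the support of $\rho$ to $x_0$, we conclude that
 \[
  \partial_t|_{t=0}\,N\bigl(x_0,\ z_0+t(W^Tz_0+v),\ (\Id+tW)^TP_0(\Id+tW)\bigr)=0 .
 \]
 Let $E=\operatorname{diag}(1,\dots,1,0)$. As $z_0$, $P_0$, $v$ and $W$ are arbitrary, the function $(z,Q)\mapsto N(x_0,z,Q^TEQ)$ has zero derivative on the connected set $X\times\{\det Q>0\}$. Every positive semidefinite matrix of rank $n-1$ has the form $Q^TEQ$ with $\det Q>0$. Hence $N(x,z,P)=\tilde a(x):=N(x,0,E)$ for all such matrices $P$.

 \emph{Step 3: the determinant appears.}
 Fix $x$ and $z$, and let $G(P)=\tilde a(x)-N(x,z,P)$. For $P\succ0$ and $\xi\ne0$, put $t_0=1/\ip{\xi}{P^{-1}\xi}$. The matrix $P+t\xi\xi^T$ is positive definite for $t>-t_0$ and has rank $n-1$ at $t=-t_0$. By Steps 1 and 2,
 \[
  G(P+t\xi\xi^T)=(1+t/t_0)\,G(P)\qquad\text{for }t\ge-t_0 .
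 \]
 The determinant satisfies the same identity. Hence $G/\det$ is unchanged when a positive semidefinite rank-one matrix is added. For $P,P'\succ0$, it therefore has the same value at $P$, at $P+P'$ and at $P'$. By continuity, there is a smooth function $\beta$ with
 \[
  N(x,z,P)=\tilde a(x)-\beta(x,z)\,e^{\ip xz/\delta^2}\det P\qquad\text{for all }P\succeq0 .
 \]

 \emph{Step 4: $\beta$ is a nonnegative function of $z$.}
 Let $P_0\succ0$, let $f=g$ be as in \eqref{eq:jet}, and put $u=g^*$. For $h\in C_c^\infty$ and small $|t|$, the function $g_t=(u+th)^*$ has a positive definite Hessian and equals $g$ outside $\nabla u(\supp h)$. The inverse of $\nabla g_t$ is $T_t=\nabla u+t\nabla h$. After the substitution $x=T_t(z)$, condition \eqref{eq:proper} says that
 \[
  \Phi(t)=\int_{\supp h}\beta(T_t(z),z)\exp\Bigl(\frac{\ip{T_t(z)}{z}-g(T_t(z))}{\delta^2}\Bigr)\dd z
 \]
 is maximal at $t=0$. The function $x\mapsto\ip xz-g(x)$ has its strict maximum $u(z)$ at $x=T_0(z)$. Hence
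 \[
  0=\Phi'(0)=\int e^{u/\delta^2}\ip{\beta_x(\nabla u,z)}{\nabla h}\dd z,
 \]
 so the field $e^{u/\delta^2}\beta_x(\nabla u,z)$ is divergence-free. At $z_0$ we have $\nabla u=x_0$ and $\nabla^2u=P_0^{-1}$, and therefore
 \[
  \delta^{-2}\ip{x_0}{\beta_x}+\tr(\beta_{xx}P_0^{-1})+\tr\beta_{xz}=0\qquad\text{at }(x_0,z_0).
 \]
 Since $P_0\succ0$ is arbitrary, $\beta_{xx}=0$, which means that $\beta_x=v(z)$ is independent of $x$. The equation becomes $\delta^{-2}\ip{x_0}{v(z_0)}+\nabla\cdot v(z_0)=0$ for all $x_0$. This forces $v=0$, so $\beta=\omega(z)$. If $\omega$ were negative on a ball, any nonzero $h$ supported there would give $\Phi(t)>\Phi(0)$ for small $t\neq0$. Hence $\omega\ge0$, and \eqref{eq:form} follows.
\end{proof}

The term $a(x)$ does not affect training, and $\omega$ is the weight in \eqref{eq:normal}. At $P=0$, the integrand \eqref{eq:form} does not depend on $z$. This rules out every loss that adds a smooth penalty $\mathcal R(x,\D\varphi(x))$ to the squared approximation error, including \eqref{eq:olddiv}. The log-determinant is not smooth at singular matrices, but it is already excluded by Step~1, which uses only positive definite ones.

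\section{Practical Aspects and a Toy Problem}
We have not run numerical experiments. We comment on the evaluation of the loss and then analyze a toy problem exactly.

\subsection{Implementation}
The batch mean of $-\ell_\varphi(x_i)$ is an unbiased estimate of $\Ldet$. Its gradient is the mean of the per-sample gradients of $\Llog$, weighted by $\ell_\varphi(x_i)$. A training step therefore costs as much as a step of log-determinant training with exactly computed determinants. For Gaussian noise and the kernel \eqref{eq:likelihood}, the operator $F$ need not be known. Given pairs $(x_i,y_i)$ with noise level $\delta_0<\delta$, one may replace $p_H(\varphi(x_i)-F(x_i))$ by the density of $\mathcal N(0,(\delta^2-\delta_0^2)\Id)$ at $\varphi(x_i)-y_i$. By the convolution rule for Gaussians, the expectation is unchanged.

The weights can be uneven in high dimension. Take $A=\Id$, $\omega=1$ and the prior $\mathcal N(0,s^2\Id)$, and put $u=\delta^2/s^2$. The minimizer is $\varphi(x)=(1+u)x$, and
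\[
 \frac{\E\,\ell_\varphi^2}{(\E\,\ell_\varphi)^2}=\Bigl(1+\frac{u^2}{1+2u}\Bigr)^{n/2}.
\]
This ratio stays bounded when $nu^2$ does, but grows exponentially in $n$ for fixed $u$.

\subsection{Mode selection for a 1d problem}
Let $n=1$ and $A=1$, and fix $\delta>0$ and $\frac12<\alpha<1$. We consider the prior
\[
 p_X=\alpha\,\mathcal N(-1,s^2)+(1-\alpha)\,\mathcal N(1,s^2)
\]
and train over increasing models, the class to which one-dimensional invertible residual networks belong. As $s\to0$, the MAP estimate tends to $-1$ for data below the threshold $\frac{\delta^2}{2}\log\frac{\alpha}{1-\alpha}$ and to $+1$ for data above it. By Proposition~\ref{prop:stable} and Theorem~\ref{thm:det}(ii), every minimizing sequence of the determinant loss recovers the MAP estimator, for every $s>0$. The divergence loss does not.

\begin{proposition}
 For every $R>0$ and all sufficiently small $s$, every sequence that minimizes \eqref{eq:olddiv} among increasing models satisfies, for large $j$,
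 \[
  \varphi_j^{-1}(z)<-\tfrac12\qquad\text{for all }z\le R.
 \]
\end{proposition}
\begin{proof}
 Increasing models with finite loss are dense in the closed convex cone of nondecreasing functions in $L^2(p_X)$. By \cite[Theorem 2]{H}, the sequence therefore converges in $L^2(p_X)$ to the projection $\bar\varphi$ of $f'$ onto this cone.

 We use two standard properties of this projection. Adding the indicator of a half-line $(t,\infty)$ preserves monotonicity, so $\int_t^\infty(f'-\bar\varphi)p_X\le0$. Adding a small multiple of either sign of $k(\bar\varphi)$, with $k$ bounded and Lipschitz, also preserves it, so $\int(f'-\bar\varphi)k(\bar\varphi)p_X=0$. By dominated convergence, this extends to the indicator $k$ of $(R,\infty)$. Let $t_*\in[-\infty,\infty]$ be the infimum of $\{\bar\varphi>R\}$. For every $t$,
 \[
  H(t):=\int_t^\infty(f'-R)\,p_X\le\int_t^\infty(\bar\varphi-R)\,p_X\le\int_{t_*}^\infty(\bar\varphi-R)\,p_X=H(t_*).
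 \]
 By \eqref{eq:f}, $H(t)=\delta^2p_X(t)+\int_t^\infty(x-R)p_X(x)\dd x$. For $s\le1$, the last integral is at most $R+2$ in absolute value. Moreover, $p_X(-1)-\sup_{t\ge-1/2}p_X(t)\to\infty$ as $s\to0$, because $\alpha>\frac12$. Hence $t_*<-\frac12$ for small $s$. Then $\bar\varphi>R$ on $(t_*,-\frac12)$, and convergence in $L^2(p_X)$ together with monotonicity gives $\varphi_j(-\frac12)>R$ for large $j$.
\end{proof}

The divergence-trained network thus assigns even the observation $z=1$ to the wrong side, for any fixed noise level, once the peaks are narrow enough. The discarded mode may carry almost half of the prior mass.

\section*{Conclusion}
Forward training of an invertible network can produce the global MAP estimator for multimodal priors, nonlinear operators and non-Gaussian noise. The loss is obtained from the log-determinant loss of \cite{H} by removing the logarithm, and it has the same minimizer as the divergence loss whenever that minimizer is a model. For Gaussian noise, its excess controls the reconstruction error at an optimal rate that does not depend on the prior. In the linear Gaussian case, it is the only smooth first-order loss on monotone gradient networks for which the MAP estimator is always optimal, up to the weight $\omega$ and a term that does not affect training.

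Our results assume that the population loss is nearly minimized. They do not address whether gradient descent achieves this, or how many samples are needed. The variance computation above suggests that the second question matters in high dimension. Since Theorem~\ref{thm:unique} leaves only the weight $\omega$ free, choosing it to reduce this variance is a natural next step.

\begin{thebibliography}{99}
\bibitem{Arndt} C. Arndt, S. Dittmer, N. Heilenk\"otter, M. Iske, T. Kluth, J. Nickel. Bayesian view on the training of invertible residual networks for solving linear inverse problems. \emph{Inverse Problems} 40, 2024.
\bibitem{Behrmann} J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
\bibitem{BG} Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. Partial Differential Equations} 16, 2003.
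\bibitem{BL} M. Burger, F. Lucka. Maximum a posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators. \emph{Inverse Problems} 30, 2014.
\bibitem{CPP} E. Cazelles, E. Pauwels, L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
\bibitem{EG} W. Ehm, T. Gneiting. Local proper scoring rules of order two. \emph{Ann. Statist.} 40, 2012.
\bibitem{FBS} Z. Fang, S. Buchanan, J. Sulam. What's in a prior? Learned proximal networks for inverse problems. \emph{ICLR}, 2024.
\bibitem{FKXS} O. Y. Feng, Y.-C. Kao, M. Xu, R. J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.
\bibitem{FFS} Y. Feng, J. Fan, J. A. K. Suykens. A statistical learning approach to modal regression. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Ford} W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.
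\bibitem{H} N. Heilenk\"otter. How regularization terms make invertible neural networks Bayesian point estimators. arXiv:2510.26704, 2025.
\bibitem{Heinrich} C. Heinrich. The mode functional is not elicitable. \emph{Biometrika} 101, 2014.
\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.
\bibitem{JKO} R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
\bibitem{Moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{PDL} M. Parry, A. P. Dawid, S. Lauritzen. Proper local scoring rules. \emph{Ann. Statist.} 40, 2012.
\bibitem{Pesme} S. Pesme, G. Meanti, M. Arbel, J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. Preprint, 2025.
\bibitem{San} F. Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
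\bibitem{SFS} O. Savir, Z. Fang, J. Sulam. Learning affine-equivariant proximal operators. arXiv:2604.15556, 2026.
\bibitem{Sht} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems Inform. Transmission} 23, 1987.
\bibitem{WW} S. Wang, X. Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.
\bibitem{ZWL} B. Zhang, Z. Wang, Y.-F. Liu. Proximal-based generative modeling for Bayesian inverse problems. arXiv:2605.13278, 2026.
\end{thebibliography}

\end{document}
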